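# A smooth projection-free dynamics with exponential convergence for degenerate composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a projection-free primal-dual dynamics for composite optimization with affine equality and convex inequality constraints. Its multiplier equations are smooth, and it converges exponentially without strict complementarity, without a constraint qualification, and with strong convexity weakened to local quadratic growth. The starting point is the mirror-ascent dynamics of Ni, Qiu and Xiao, whose exponential convergence theorem does not hold as stated. We prove that their dynamics converges exponentially if and only if a strictly complementary multiplier exists, and that otherwise its sharp rate is $1/t$. The new dynamics uses this slow trajectory only to decide which constraints can be relaxed in a second trajectory, and the second trajectory converges exponentially in both cases.

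## 1. INTRODUCTION

Many problems in estimation, imaging and networked control ask for the minimizer of $f(x)+\varphi(Tx)$ under equality and inequality constraints, where $f$ is smooth and $\varphi$ need not be. The proximal augmented Lagrangian (PAL) of Dhingra, Khong and Jovanović [4] gives such a problem a differentiable saddle function, to which gradient descent-ascent can be applied. What remains is to keep the inequality multipliers nonnegative.

The known exponential convergence results that do without strict complementarity rely on a nonsmooth operation for this purpose. Qu and Li [15] use the max operator for affine constraints of full row rank. Tang, Qu and Li [18] extend their method to nonlinear convex constraints and obtain semi-global exponential stability under strong convexity and the linear independence constraint qualification (LICQ). Ozaslan, Patrinos and Jovanović [14] remove the rank conditions for polyhedral and group-lasso terms, which they handle by proximal operators. Liu and Hu [12] obtain exponential stability for affine constraints with a unique multiplier from the Fischer–Burmeister function; smoothing that function displaces the equilibrium. In discrete time, projection-type methods also converge linearly on degenerate problems [5].

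A smooth alternative is to multiply the ascent direction by the multiplier itself, as done by Dürr and Ebenbauer [7]. Ni, Qiu and Xiao [13] combine a mirror-ascent law of this type with the PAL. Their main result [13, Theorem 4.5] asserts that $x(t)$ converges exponentially if $f$ is strongly convex, $\varphi$ has a Lipschitz subgradient, and LICQ holds. The proof rests on strong concavity of the PAL in all multipliers [13, Lemma 4.1]. However, the PAL is affine in the multipliers of the equality and inequality constraints, and the theorem fails for a scalar quadratic program (Example 5.1). This agrees with what is known for related methods. Entropic methods slow down at boundary solutions that are not sharp [1], and the recent linear rates in [6, 10] concern problems that have a strictly complementary solution.

We show that smoothness and exponential convergence can nevertheless be had together. A first copy of the dynamics of [13] detects the constraints whose optimal multipliers all vanish, and a second copy relaxes exactly these constraints. Three ideas are borrowed from discrete algorithms: testing multipliers against a threshold that decays more slowly than the error [8], separating strongly from weakly active constraints [19], and relaxing constraints to improve complementarity [3]. Here they are realized without switching, in one autonomous differential equation with bounded trajectories. The contributions are the following.

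- Firstly, we determine the rate of the dynamics of [13]. It is exponential when a strictly complementary multiplier exists. Otherwise $0<\limsup_{t\to\infty}t\|x(t)-x^*\|<\infty$ along every trajectory with positive initial multipliers (Theorem 4.4).
- Secondly, we give a dynamics that converges exponentially in both cases (Theorem 4.5). To our knowledge, it is the first primal-dual dynamics that does so without strict complementarity and is smooth, for smooth data, up to and including its limit points. For regularizers such as the $\ell_1$ norm, the proximal operator can be eliminated as well (Corollary 4.6).
- Lastly, all three assumptions of [13] are weakened. LICQ becomes the existence of a multiplier, strong convexity becomes local growth, and $\varphi$ may be nondifferentiable and extended-valued. We add two requirements, locally Lipschitz gradients and positive initial multipliers, and show that neither can be dropped.

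Section 2 collects notation and Section 3 states the assumptions. Section 4 contains the dynamics and its analysis. Section 5 gives examples, and Section 6 concludes.

## 2. PRELIMINARIES

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and vector inequalities are componentwise. For a proper closed convex function $\varphi$ and $\mu>0$, let $\varphi_\mu(u)$ and $\operatorname{prox}_{\mu\varphi}(u)$ be the minimum and the minimizer of $y\mapsto\varphi(y)+\|y-u\|^2/(2\mu)$. We use three standard facts.

**(F1)** One has $y=\operatorname{prox}_{\mu\varphi}(u)$ if and only if $(u-y)/\mu\in\partial\varphi(y)$. The map $u\mapsto u-\operatorname{prox}_{\mu\varphi}(u)$ is nonexpansive and equals $\mu\nabla\varphi_\mu$ [2].

**(F2)** If a finite system of linear equations and inequalities is solvable, then the distance of any point to its solution set is at most a constant times the total violation of the system at that point [9].

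**(F3)** If $\varphi$ is convex and piecewise linear-quadratic and $\bar y\in\operatorname{dom}\varphi$, then $\partial\varphi(\bar y)$ is a polyhedron, and for some $L$ [16, 17]

$$\partial\varphi(y)\subset\partial\varphi(\bar y)+L\|y-\bar y\|\,\mathbb B\quad\text{for all $y$ near }\bar y. \tag{2.1}$$

## 3. PROBLEM FORMULATION

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)+\varphi(Tx)\quad\text{subject to}\quad g(x)\preceq0,\quad h(x):=Ax-b=0. \tag{3.1}$$

The functions $f,g_1,\dots,g_r:\mathbb R^n\to\mathbb R$ are convex with locally Lipschitz gradients. The function $\varphi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The matrices $A\in\mathbb R^{s\times n}$ and $T\in\mathbb R^{m\times n}$ are arbitrary. We write $\nabla g$ for the matrix with columns $\nabla g_i$, and $\Lambda=(\lambda,\nu,w)\in\mathbb R^r\times\mathbb R^s\times\mathbb R^m$ for the dual variable.

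For a feasible point $x^*$, put

$$R(\Lambda)=\nabla f(x^*)+\nabla g(x^*)\lambda+A^\top\nu+T^\top w .$$

The Karush–Kuhn–Tucker multipliers at $x^*$ form the closed convex set

$$\mathcal M=\{\Lambda:\ R(\Lambda)=0,\ \lambda\succeq0,\ \lambda^\top g(x^*)=0,\ w\in\partial\varphi(Tx^*)\}.$$

**Assumption 1.** There is a feasible point $x^*$ with $\mathcal M\ne\emptyset$.

Such a point is optimal. The inequality constraints split into three classes:

$$B=\{i:\lambda_i>0\text{ for some }\Lambda\in\mathcal M\},\qquad N=\{i:g_i(x^*)<0\},\qquad Z=\{1,\dots,r\}\setminus(B\cup N).$$

By convexity of $\mathcal M$ we can fix $\Lambda^\circ\in\mathcal M$ with $\lambda_i^\circ>0$ for all $i\in B$. Thus a strictly complementary multiplier exists exactly when $Z=\emptyset$.

For a differentiable convex function $\psi$, write $D_\psi(x)=\psi(x)-\psi(x^*)-\nabla\psi(x^*)^\top(x-x^*)\ge0$.

**Assumption 2.** For some $\alpha>0$ and all $x$ near $x^*$,

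$$Q(x):=D_f(x)+\sum_{i\in B}D_{g_i}(x)+\operatorname{dist}(Tx,\operatorname{dom}\varphi)^2\ \ge\ \alpha\|x-x^*\|^2 .$$

Since $Q$ is convex and $Q(x^*)=0$, the inequality then holds on every bounded set, with a smaller $\alpha$. The assumption is satisfied if $f$ is strongly convex, but the curvature may also come from the constraints.

Fix $\mu>0$ and define

$$q(x,w)=Tx-\operatorname{prox}_{\mu\varphi}(Tx+\mu w).$$

By (F1), $q(x,w)=0$ if and only if $w\in\partial\varphi(Tx)$.

**Assumption 3.** For each bounded set of dual variables with $\lambda\succeq0$ there is $\kappa$ such that, on this set,

$$\operatorname{dist}(\Lambda,\mathcal M)\le\kappa\Big(\|R(\Lambda)\|+\|q(x^*,w)\|+\sum_{i\in N}\lambda_i\Big).$$

For the usual regularizers this assumption holds whatever the constraints are, as part (a) of the next lemma shows.

**Lemma 3.1.** Under Assumption 1, each of the following conditions implies Assumption 3.

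(a) The set $\partial\varphi(Tx^*)$ is a polyhedron and (2.1) holds at $\bar y=Tx^*$. This covers every $\varphi$ with a locally Lipschitz gradient and every piecewise linear-quadratic $\varphi$.

(b) The vectors $\nabla g_i(x^*)$, $i\notin N$, together with the rows of $A$ and $T$, are linearly independent. Here $\varphi$ is arbitrary.

**Proof:** (a) With $q=q(x^*,w)$, (F1) gives $w+q/\mu\in\partial\varphi(Tx^*-q)$. If $\|q\|$ is small, then (2.1) yields $\operatorname{dist}(w,\partial\varphi(Tx^*))\le(L+1/\mu)\|q\|$. Otherwise the same bound holds with a larger constant, because $w$ is bounded. Now apply (F2) to the polyhedron $\mathcal M$.

(b) For $\Lambda^*\in\mathcal M$ we have $R(\Lambda)=\nabla g(x^*)(\lambda-\lambda^*)+A^\top(\nu-\nu^*)+T^\top(w-w^*)$, and $\lambda_i^*=0$ for $i\in N$. Linear independence gives $\|\Lambda-\Lambda^*\|\le\kappa(\|R(\Lambda)\|+\sum_{i\in N}\lambda_i)$. ∎

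**Remark 3.2.** The assumptions of [13] imply Assumptions 1–3, with $\mathcal M$ a single point. Indeed, the Lipschitz condition imposed there on the subgradients makes $\varphi$ differentiable with Lipschitz gradient. Hence $w=\nabla\varphi(Tx^*)$, LICQ gives a unique pair $(\lambda,\nu)$, and Lemma 3.1(a) applies.

## 4. OPTIMIZATION DYNAMICS AND CONVERGENCE ANALYSIS

We first analyze mirror ascent with relaxed constraints. The estimates are then applied twice: to the dynamics of [13], and to the new dynamics.

### 4.1. The PAL and mirror ascent with margins

The PAL of (3.1) is [4, 13]

$$\mathscr L_\mu(x;\Lambda)=f(x)+\varphi_\mu(Tx+\mu w)-\tfrac\mu2\|w\|^2+\lambda^\top g(x)+\nu^\top h(x).$$

Fix $\eta_1,\dots,\eta_r\ge0$ and let $z=(x,\Lambda)$. We denote by $\dot z=\Phi(z,v)$ the system

$$\begin{cases}
\dot x=-\nabla f(x)-\nabla g(x)\lambda-A^\top\nu-T^\top\big(w+q(x,w)/\mu\big),\\[2pt]
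\dot\lambda_i=\dfrac{\lambda_i}{1+\eta_i\lambda_i}\,\big(g_i(x)-v_i\big),\qquad i=1,\dots,r,\\[6pt]
\dot\nu=h(x),\qquad \dot w=q(x,w),
\end{cases} \tag{4.1}$$

with initial states in $\mathcal X=\{z:\lambda\succ0\}$. For $v=0$ this is exactly the descent-ascent dynamics on $\mathscr L_\mu$ proposed in [13]. The input $v_i$ relaxes the $i$th constraint to $g_i(x)\le v_i$. We call a continuous function $v:[0,\infty)\to[0,1]^r$ a *margin* if $\beta(t):=\sum_{i\in B}v_i(t)$ is integrable.

As in [13], the Lyapunov function is built from a Bregman divergence. For $\lambda_i^*\ge0$ and $\lambda_i>0$, with $0\ln0=0$, let

$$d_i(\lambda_i^*,\lambda_i)=\tfrac{\eta_i}2(\lambda_i-\lambda_i^*)^2+\lambda_i-\lambda_i^*+\lambda_i^*\ln\frac{\lambda_i^*}{\lambda_i},\qquad\text{so that}\qquad \frac{\partial d_i}{\partial\lambda_i}=(\lambda_i-\lambda_i^*)\frac{1+\eta_i\lambda_i}{\lambda_i}. \tag{4.2}$$

This function is nonnegative. It tends to infinity as $\lambda_i\to\infty$, and also as $\lambda_i\to0$ if $\lambda_i^*>0$. With $\tilde x=x-x^*$ and $\Lambda^*\in\mathcal M$, define

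$$U(z;\Lambda^*)=\tfrac12\big(\|\tilde x\|^2+\|\nu-\nu^*\|^2+\|w-w^*\|^2\big)+\sum_{i\in B}d_i(\lambda_i^*,\lambda_i),\qquad V(z;\Lambda^*)=U(z;\Lambda^*)+\sum_{i\notin B}d_i(0,\lambda_i).$$

Along a trajectory we write $q=q(x,w)$ and

$$\delta=\|\tilde x\|+\operatorname{dist}(\Lambda,\mathcal M),\qquad \Gamma=\|\tilde x\|^2+\|q\|^2,\qquad \ell=\sum_{i\notin B}\lambda_i,\qquad \sigma=\sum_{i=1}^r\lambda_i\big(|g_i(x^*)|+v_i\big).$$

In this subsection Assumptions 1–3 hold, $v$ is a margin, and $z(0)\in\mathcal X$. The positive constants $a,\varrho,c,C$ depend only on the problem, on $\mu$ and $\eta$, and on an upper bound

$$E\ \ge\ V(z(0);\Lambda^\circ)+\int_0^\infty\beta .$$

The values of $c$ and $C$ may change from line to line.

**Lemma 4.1.** The solution of (4.1) exists for all $t\ge0$, stays in $\mathcal X$, and satisfies $\|z(t)\|\le\varrho$ and $\lambda_i(t)\ge a$ for $i\in B$. The constants can be chosen so that $\|\Lambda^\circ\|\le\varrho$ and $\Lambda^\circ$ belongs to the compact set

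$$\mathcal M_0=\{\Lambda^*\in\mathcal M:\ \|\Lambda^*\|\le\varrho+a,\ \ \lambda_i^*\ge a/2\text{ for }i\in B\}.$$

For every $\Lambda^*\in\mathcal M_0$,

$$\dot V\le-c\Gamma-\sigma+C\beta,\qquad \dot U\le-c\Gamma+C(\ell^2+\beta). \tag{4.3}$$

**Proof:** The vector field is locally Lipschitz. Each $\dot\lambda_i$ is $\lambda_i$ times a continuous function of time, so $\lambda_i$ stays positive on the maximal interval of existence.

Fix $\Lambda^*\in\mathcal M$. Put $y=Tx-q$ and $p=w+q/\mu$, so that $p\in\partial\varphi(y)$ by (F1). From $R(\Lambda^*)=0$ and $h(x)=A\tilde x$ we obtain

$$\frac{d}{dt}\tfrac12\big(\|\tilde x\|^2+\|\nu-\nu^*\|^2+\|w-w^*\|^2\big)=-\tilde x^\top\big(\nabla f(x)-\nabla f(x^*)\big)+S_0+\sum_{i=1}^rS_i,$$

where

$$S_0=(w-w^*)^\top q-(T\tilde x)^\top(p-w^*),\qquad S_i=\tilde x^\top\big(\lambda_i^*\nabla g_i(x^*)-\lambda_i\nabla g_i(x)\big).$$

By convexity of $f$, the first term is at most $-D_f(x)$. Since $T\tilde x=q+(y-Tx^*)$ and $\partial\varphi$ is monotone,

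$$S_0=-\|q\|^2/\mu-(y-Tx^*)^\top(p-w^*)\le-\|q\|^2/\mu .$$

By (4.2), $\dot d_i=(\lambda_i-\lambda_i^*)(g_i(x)-v_i)$. Using $\lambda_i^*g_i(x^*)=0$ and then convexity of $g_i$, we get

$$\begin{aligned}S_i+\dot d_i&=\lambda_i\big[g_i(x)-\nabla g_i(x)^\top\tilde x\big]-\lambda_i^*D_{g_i}(x)-(\lambda_i-\lambda_i^*)v_i\\&\le-\lambda_i\big(|g_i(x^*)|+v_i\big)-\lambda_i^*D_{g_i}(x)+\lambda_i^*v_i .\end{aligned}$$

Let $H=D_f(x)+\sum_{i\in B}\lambda_i^*D_{g_i}(x)+\|q\|^2/\mu$. Adding the estimates gives

$$\dot V\le-H-\sigma+\|\lambda^*\|\beta,\qquad \dot U\le-H+\|\lambda^*\|\beta+\sum_{i\notin B}S_i. \tag{4.4}$$

For $\Lambda^*=\Lambda^\circ$ this shows $V(z(t);\Lambda^\circ)\le(1+\|\lambda^\circ\|)E$. The growth of the $d_i$ then provides $\varrho$ and $a$, and the solution is global. We enlarge $\varrho$ and reduce $a$ so that $\Lambda^\circ$ has the stated properties.

Now let $\Lambda^*\in\mathcal M_0$. Since $y\in\operatorname{dom}\varphi$, we have $\|q\|\ge\operatorname{dist}(Tx,\operatorname{dom}\varphi)$. Hence $H\ge c(Q(x)+\|q\|^2)\ge c\Gamma$ by Assumption 2. For $i\notin B$ we have $\lambda_i^*=0$, so $|S_i|\le C\lambda_i\|\tilde x\|$. Therefore (4.4) and Young's inequality give (4.3). ∎

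The dissipation in (4.3) does not contain the full dual error. We recover that error by observing the system over a time window, a standard device in stability theory [11].

**Lemma 4.2.** For every $t\ge0$, $\ \delta(t)^2\le C\int_t^{t+1}(\Gamma+\sigma^2)$.

**Proof:** Let $\omega=\|\tilde x\|+\|q\|+\sigma$ and $I=\int_t^{t+1}\omega$. The trajectory is bounded and the gradients are locally Lipschitz, so (4.1) gives

$$\|\dot x+R(\Lambda)\|\le C\omega,\qquad\|\dot\Lambda\|\le C\omega. \tag{4.5}$$

For the second bound we used $|\dot\lambda_i|\le\lambda_i|g_i(x)-g_i(x^*)|+\lambda_i(|g_i(x^*)|+v_i)$. Hence $\Lambda$ and $R(\Lambda)$ vary by at most $CI$ on $[t,t+1]$.

The weight $\chi(t')=6(t'-t)(t+1-t')$ has integral one over this interval and vanishes at its ends. Integration by parts gives

$$\int_t^{t+1}\chi\,R(\Lambda)=\int_t^{t+1}\chi\,\big(\dot x+R(\Lambda)\big)+\int_t^{t+1}\dot\chi\,\tilde x ,$$

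and the right side has norm at most $CI$. Thus $\|R(\Lambda)\|\le CI$ on the whole interval. By (4.5), $x$ also varies by at most $CI$ there, and therefore so does $\delta$.

Choose $t_0\in[t,t+1]$ with $\omega(t_0)\le I$. At time $t_0$, (F1) gives $\|q(x^*,w)\|\le\|q\|+\|T\|\|\tilde x\|\le CI$. Moreover $\sum_{i\in N}\lambda_i\le C\sigma\le CI$. Assumption 3 yields $\delta(t_0)\le CI$, and so $\delta(t)\le CI$. The Cauchy–Schwarz inequality completes the proof. ∎

The multiplier is not unique, so we minimize over it. Define

$$\underline U(t)=\min_{\Lambda^*\in\mathcal M_0}U(z(t);\Lambda^*),\qquad \underline V(t)=\min_{\Lambda^*\in\mathcal M_0}V(z(t);\Lambda^*).$$

Both functions are bounded by $C$. Integrating (4.3) with $\Lambda^*$ frozen at a minimizer for time $t$, we get

$$\underline V(t+1)\le\underline V(t)-c\int_t^{t+1}(\Gamma+\sigma)+C\int_t^{t+1}\beta, \tag{4.6}$$

$$\underline U(t+1)\le\underline U(t)-c\int_t^{t+1}\Gamma+C\int_t^{t+1}(\ell^2+\beta). \tag{4.7}$$

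We also need the comparisons

$$\underline U\le C\delta^2,\qquad \delta^2\le C(\underline U+\ell^2),\qquad \underline U+\ell\le\underline V\le\underline U+C\ell,\qquad \ell\le C\delta. \tag{4.8}$$

To verify them, note first that $\operatorname{dist}(\Lambda(t),\mathcal M_0)\le C\operatorname{dist}(\Lambda(t),\mathcal M)$. Indeed, if the distance to $\mathcal M$ is at most $a/2$, then the nearest point of $\mathcal M$ lies in $\mathcal M_0$. Otherwise use $\|\Lambda(t)-\Lambda^\circ\|\le2\varrho$. Next, by (4.2), $d_i(\lambda_i^*,\lambda_i)$ lies between two positive multiples of $(\lambda_i-\lambda_i^*)^2$ on $[a/2,\varrho+a]^2$. Finally, for $i\notin B$, every multiplier has $\lambda_i^*=0$, and $\lambda_i\le d_i(0,\lambda_i)\le C\lambda_i$. These three facts give (4.8).

**Lemma 4.3.** (1) The state $z(t)$ converges to $(x^*,\bar\Lambda)$ for some $\bar\Lambda\in\mathcal M$ with $\bar\lambda_i>0$ for all $i\in B$.

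(2) Suppose that, for some $K,\gamma>0$ and all $t\ge0$,

$$\beta(t)\le Ke^{-\gamma t}\qquad\text{and}\qquad|g_i(x^*)|+v_i(t)\ge\gamma\quad\text{for all }i\notin B. \tag{4.9}$$

Then $\|z(t)-(x^*,\bar\Lambda)\|\le Ce^{-ct}$, where $c$ and $C$ now depend also on $K$ and $\gamma$.

**Proof:** (1) By (4.3), $\Gamma+\sigma$ is integrable. Since $\sigma$ is bounded, Lemma 4.2 gives $\delta\to0$. So the bounded trajectory has a cluster point $(x^*,\bar\Lambda)$ with $\bar\Lambda\in\mathcal M_0$. By (4.3), the function $V(z(t);\bar\Lambda)+C\int_t^\infty\beta$ is nonincreasing. It tends to zero along a sequence of times, hence as $t\to\infty$. This proves convergence.

(2) Condition (4.9) gives $\ell\le\sigma/\gamma$. Since $|\dot\lambda_i|\le C\lambda_i$, we also have $\ell(t)\le C\int_t^{t+1}\ell$. By (4.8), Lemma 4.2 and the boundedness of $\sigma$,

$$\underline V(t)\le C\big(\delta(t)^2+\ell(t)\big)\le C\int_t^{t+1}(\Gamma+\sigma).$$

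Then (4.6) gives $\underline V(t+1)\le(1-c)\underline V(t)+Ce^{-\gamma t}$ with $c\in(0,1)$. Hence $\underline V$ decays exponentially, and by (4.8) so does $\delta$.

The field $\Phi(\cdot,0)$ vanishes on $\{x^*\}\times\mathcal M$ and is Lipschitz on bounded subsets of the closure of $\mathcal X$. Also $\|\Phi(z,v)-\Phi(z,0)\|\le\ell+\varrho\beta$. Therefore $\|\dot z\|\le C(\delta+\beta)\le Ce^{-ct}$. Integration over $[t,\infty)$ finishes the proof. ∎

### 4.2. The sharp rate of the original dynamics

**Theorem 4.4.** Under Assumptions 1–3, consider the dynamics $\dot z=\Phi(z,0)$ of [13] with $z(0)\in\mathcal X$. Then $z(t)$ converges to a point $(x^*,\bar\Lambda)$ with $\bar\Lambda\in\mathcal M$ and $\bar\lambda_i>0$ for all $i\in B$. With $C$ as in Section 4.1,

$$\delta(t)\le\frac C{1+t}. \tag{4.10}$$

(1) If $Z=\emptyset$, the convergence is exponential.

(2) If $Z\neq\emptyset$, then $\nabla g_i(x^*)\ne0$ for $i\in Z$, and

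$$\limsup_{t\to\infty}\ t\,\|x(t)-x^*\|\ \ge\ \max_{i\in Z}\frac1{\|\nabla g_i(x^*)\|}.$$

**Proof:** Convergence and part (1) are Lemma 4.3 with $v=0$.

We turn to (4.10). Here $\beta=0$ and $\sigma\le C\ell$. Since $\delta$ is bounded, (4.8) gives $\underline V\le C\delta$. By (4.6) and Lemma 4.2,

$$\underline V(t+1)\le\underline V(t)-c\,\delta(t)^2\le\underline V(t)-c\,\underline V(t)^2 .$$

If $\underline V(t+1)>0$, this implies $1/\underline V(t+1)\ge1/\underline V(t)+c$. Consequently $\ell(t)\le\underline V(t)\le C/(1+t)$.

Next, (4.8) and Lemma 4.2 give $\underline U(t)\le C\int_t^{t+1}(\Gamma+\ell^2)$. Substituting in (4.7), we find

$$\underline U(t+1)\le(1-c)\,\underline U(t)+C(1+t)^{-2},\qquad c\in(0,1).$$

Thus $\underline U(t)\le C(1+t)^{-2}$, and (4.10) follows from (4.8).

For part (2), let $i\in Z$. Since $g_i$ is convex and $g_i(x^*)=0$,

$$\frac d{dt}(\ln\lambda_i+\eta_i\lambda_i)=g_i(x)\ge-\|\nabla g_i(x^*)\|\,\|\tilde x\|.$$

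Integrating and using $\lambda_i(t)\le C/(1+t)$, we obtain

$$\|\nabla g_i(x^*)\|\int_0^t\|\tilde x\|\ \ge\ \ln(1+t)-O(1).$$

This implies both claims of part (2). ∎

### 4.3. An exponentially convergent projection-free dynamics

Lemma 4.3 asks for margins that vanish exponentially on $B$ and stay positive on $Z$. These sets are not known in advance, but Theorem 4.4 shows how to detect them. Along the original dynamics, $\lambda_i$ stays away from zero for $i\in B$ and is $O(1/t)$ for $i\notin B$. A threshold of order $t^{-1/2}$ separates the two cases. This leads to the autonomous system

$$\begin{cases}
\dot{\hat z}=\Phi(\hat z,0),\\
\dot\tau=-\tau^3,\\
\dot v_i=v_i(1-v_i)(\tau-\hat\lambda_i),\qquad i=1,\dots,r,\\
\dot z=\Phi(z,v).
\end{cases} \tag{4.11}$$

We call $\hat z=(\hat x,\hat\lambda,\hat\nu,\hat w)$ the *pilot*. The output is $z=(x,\Lambda)$. An initial state is *admissible* if $\hat z(0),z(0)\in\mathcal X$, $\tau(0)>0$ and $v(0)\in(0,1)^r$.

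The right side of (4.11) is a rational function of the state and of the values of $\nabla f$, $g$, $\nabla g$ and $\operatorname{prox}_{\mu\varphi}$. Its denominators are at least one. It is therefore as smooth as these maps, also on the boundary $\lambda_i=0$ and at every equilibrium. It needs no knowledge of problem constants, and one evaluation costs about twice that of the dynamics of [13].

**Theorem 4.5.** For problem (3.1) under Assumptions 1–3, consider the dynamics (4.11) with any admissible initial state. The solution is bounded and converges to an equilibrium. Moreover, there are $\bar\Lambda\in\mathcal M$ and $C,c>0$ such that

$$\|x(t)-x^*\|+\|\Lambda(t)-\bar\Lambda\|\le Ce^{-ct}\qquad\text{for all }t\ge0. \tag{4.12}$$

The constants can be chosen uniformly on each compact set of admissible initial states. If $\mathcal M$ is a single point, as it is under the assumptions of [13], then one exponent $c$ serves all admissible initial states, with only $C$ depending on the state.

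**Proof:** Let the initial state range over a compact admissible set. All constants below are uniform on this set. Lemma 4.1 and (4.10), applied to the pilot, give

$$\hat\lambda_i(t)\ge a\quad(i\in B),\qquad \hat\lambda_i(t)\le\frac C{1+t}\quad(i\notin B).$$

The threshold is $\tau(t)=(\tau(0)^{-2}+2t)^{-1/2}$, so

$$\sqrt{2t}-1/\tau(0)\ \le\ \int_0^t\tau\ \le\ \sqrt{2t}.$$

Each $v_i$ stays in $(0,1)$, and $u_i=\ln\frac{v_i}{1-v_i}$ satisfies $\dot u_i=\tau-\hat\lambda_i$.

For $i\in B$ we obtain

$$u_i(t)\le u_i(0)+\sqrt{2t}-at\le u_i(0)+1/a-at/2,$$

and hence $v_i(t)\le e^{u_i(t)}\le Ce^{-at/2}$. For $i\notin B$ we obtain

$$u_i(t)\ge u_i(0)+\sqrt{2t}-1/\tau(0)-C\ln(1+t).$$

The right side is bounded below and tends to infinity. So $v_i$ is bounded away from zero and tends to $1$.

Thus $v$ is a margin that satisfies (4.9), and $E,K,\gamma$ can be chosen uniformly. Lemma 4.3 gives (4.12). Since $\hat z$, $\tau$, $v$ and $z$ all converge, the solution is bounded and its limit is an equilibrium.

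Finally, let $\mathcal M=\{\Lambda^\circ\}$ and put $\gamma=\frac12\min\big(\{1\}\cup\{\lambda_i^\circ:i\in B\}\big)$. For every admissible initial state, both $\hat z$ and $z$ tend to $(x^*,\Lambda^\circ)$. In particular $u_i(t)/t\to-\lambda_i^\circ$ for $i\in B$. So there is a time $t_0$ with $V(z(t_0);\Lambda^\circ)\le1$ such that, for all $t\ge t_0$,

$$\beta(t)\le e^{-\gamma(t-t_0)}\qquad\text{and}\qquad v_i(t)\ge\gamma\quad(i\notin B).$$

Apply Lemma 4.3 from time $t_0$, with $E=1+1/\gamma$ and $K=1$. The resulting exponent does not depend on the initial state. ∎

If $\varphi$ is nondifferentiable, its proximal operator is in general only Lipschitz, and then so is any dynamics built on the PAL. Theorem 4.5 needs neither LICQ nor strong convexity, which allows us to remove this last source of nonsmoothness for a large class of regularizers.

**Corollary 4.6.** Let Assumption 1 hold and let $f$ be strongly convex. Suppose that $\varphi(Tx)=\sum_j\max_k\psi_{jk}(x)$ for finitely many convex functions $\psi_{jk}$ with locally Lipschitz gradients. Then Theorem 4.5 applies to the problem

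$$\underset{x,\,\xi}{\text{minimize}}\ \ f(x)+\sum_j\xi_j\quad\text{subject to}\quad g(x)\preceq0,\quad h(x)=0,\quad e^{\psi_{jk}(x)-\xi_j}-1\le0\ \text{ for all }j,k,$$

which has no composite term, and $x(t)\to x^*$ exponentially. If $f$, $g$ and the $\psi_{jk}$ are real-analytic, so is the vector field.

**Proof:** Put $\xi_j^*=\max_k\psi_{jk}(x^*)$. We have $T^\top w^\circ\in\partial(\varphi\circ T)(x^*)$. Hence $T^\top w^\circ=\sum_{j,k}\theta_{jk}\nabla\psi_{jk}(x^*)$, where $\theta_{jk}\ge0$, $\sum_k\theta_{jk}=1$, and $\theta_{jk}=0$ unless $\psi_{jk}(x^*)=\xi_j^*$. Then $(\lambda^\circ,\theta,\nu^\circ)$ is a multiplier of the new problem at $(x^*,\xi^*)$, which gives Assumption 1. Assumption 3 follows from Lemma 3.1(a).

For each $j$ choose $k$ with $\theta_{jk}>0$, so that the corresponding constraint belongs to $B$. Let $u=\psi_{jk}(x)-\xi_j$. Near the solution, this constraint contributes $(e^u-1-u)+D_{\psi_{jk}}(x)\ge u^2/4$ to $Q$. Also $|\xi_j-\xi_j^*|\le|u|+C\|\tilde x\|$ there. Together with $D_f\ge c\|\tilde x\|^2$, this proves Assumption 2. ∎

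The corollary covers the $\ell_1$ and $\ell_\infty$ norms, the hinge loss and anisotropic total variation.

**Remark 4.7.** A similar substitution weakens the growth requirement. Let $\varphi=0$ and let $f,g$ be $C^2$. Replacing $f$ by $f+\frac12\|h\|^2$ and $g_i$ by $e^{g_i}-1$ preserves $x^*$ and $\mathcal M$. The Hessian of $Q$ at $x^*$ becomes

$$\nabla^2f+A^\top A+\sum_{i\in B}\big(\nabla^2g_i+\nabla g_i\nabla g_i^\top\big).$$

All summands are positive semidefinite, so a vector in the kernel of the sum lies in the kernel of each. The sum is therefore positive definite if, for a single multiplier, the Hessian of the Lagrangian is positive definite on $\{d:Ad=0,\ \nabla g_i(x^*)^\top d=0\text{ for }i\in B\}$. In particular, the strong second-order sufficient condition is enough.

Theorem 4.5 gives exponential convergence of the output, which is the form of the conclusion in [13, Theorem 4.5]. The pilot may still converge slowly. The proof in [13] aims at the stronger property of an exponentially stable equilibrium. The next result shows that no dynamics depending smoothly on the state and the data has this property at a degenerate problem, however many auxiliary states it uses.

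**Proposition 4.8.** Consider the problems of minimizing $\frac12(x-\theta)^2$ subject to $x\le0$, with parameter $\theta\in\mathbb R$. Let $\Omega\subset\mathbb R^k$ be open and convex, and let $F$ be $C^1$ on a neighborhood of $\overline\Omega\times\mathbb R$. Suppose that, for all small $|\theta|$, the first coordinate of every solution of $\dot\zeta=F(\zeta,\theta)$ starting in $\Omega$ tends to the minimizer $\min\{\theta,0\}$. Then for $\theta=0$ there are no equilibrium $\zeta_0\in\overline\Omega$ and constants $C,c>0$ such that

$$\|\zeta(t)-\zeta_0\|\le Ce^{-ct}\|\zeta(0)-\zeta_0\|\qquad\text{for all $t\ge0$ and all $\zeta(0)\in\Omega$ near }\zeta_0 .$$

**Proof:** Suppose they exist, and let $J=\partial_\zeta F(\zeta_0,0)$. For $d\in\Omega-\zeta_0$ and $0<\varepsilon\le1$, the point $\zeta_0+\varepsilon d$ lies in $\Omega$. Apply the estimate to this initial state, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\|e^{tJ}d\|\le Ce^{-ct}\|d\|$. The vectors $d$ span $\mathbb R^k$, so $J$ is Hurwitz.

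By the implicit function theorem there is a $C^1$ curve of equilibria $\zeta_\theta$ through $\zeta_0$. Let $P$ be the positive definite solution of $PJ+J^\top P=-\mathrm{Id}$. Since $\partial_\zeta F$ is continuous, the Lyapunov function $(\zeta-\zeta_\theta)^\top P(\zeta-\zeta_\theta)$ shows that $\zeta_\theta$ attracts a fixed neighborhood of $\zeta_0$ for all small $|\theta|$. This neighborhood meets $\Omega$. Hence the first coordinate of $\zeta_\theta$ equals $\min\{\theta,0\}$, which is not differentiable at $\theta=0$. This is a contradiction. ∎

## 5. EXAMPLES

**Example 5.1 (failure of [13, Theorem 4.5]).** Take $n=m=1$, $f(x)=x^2/2$, $g(x)=x$, $T=1$ and $\varphi=0$. The three assumptions of [13] hold, and $x^*=\lambda^*=0$. The variable $w$ decouples, and the dynamics of [13] becomes

$$\dot x=-x-\lambda,\qquad\dot\lambda=\frac{\lambda x}{1+\eta\lambda}.$$

Let $\lambda(0)>0$ and suppose that $x$ decays exponentially. Then $\ln\lambda+\eta\lambda$, whose derivative is $x$, has a finite limit. So $\lambda\to\bar\lambda>0$ and $\dot x\to-\bar\lambda$, which contradicts $x\to0$. Theorem 4.4 gives the precise statement $1\le\limsup t|x(t)|<\infty$. The output of (4.11) converges exponentially.

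The initial value $\lambda(0)=0$, which [13] allows, must also be excluded. If $f$ is changed to $(x-1)^2/2$, it leads to $\lambda\equiv0$ and to the infeasible limit $x=1$.

**Example 5.2 (neither LICQ nor strict complementarity).** Minimize $\frac12(x_1-1)^2+\frac12x_2^2$ subject to

$$x_1\le0,\qquad(x_1+1)^2+x_2^2-1\le0,\qquad x_2\le0 .$$

The solution is $x^*=0$. The multipliers form the segment $\lambda_1+2\lambda_2=1$, $\lambda_3=0$, $\lambda\succeq0$. Hence $B=\{1,2\}$ and $Z=\{3\}$. The dynamics of [13] has the sharp rate $1/t$, and the hypotheses of [12, 15, 18] fail. The vector field (4.11) is rational, and it is polynomial if $\eta=0$. Its output converges exponentially from every admissible initial state.

**Example 5.3 (continuous gradients are not enough).** Minimize the strongly convex $C^1$ function $\frac12x^2+\frac23|x|^{3/2}$ subject to $x=0$. Both the dynamics of [13] and the output of (4.11) reduce to

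$$\dot x=-x-\operatorname{sign}(x)|x|^{1/2}-\nu,\qquad\dot\nu=x .$$

In the region $0<\nu<\frac12$, $-\nu^2<x<0$ we have $-\nu^2<\dot\nu<0$. On the edge $x=0$ we have $\dot x=-\nu<0$. On the edge $x=-\nu^2$ we have $\frac d{dt}(x+\nu^2)=\nu^2-2\nu^3>0$. So a solution starting in the region stays there, and $\nu(t)\ge1/(t+1/\nu(0))$. If $x$ decayed exponentially, then $\nu$ would converge exponentially, and its limit would be zero by the first equation. This is impossible.

**Example 5.4 (distributed optimization).** As in [13], let agent $j$ of a connected network hold a local copy $x_j$, a cost $f_j$ and local constraints. Put $\mathbf x=(x_j)_j$ and $f(\mathbf x)=\sum_jf_j(x_j)$. Let $T\mathbf x$ list the differences along the edges, and let $\varphi$ be the indicator function of $\{0\}$. This $\varphi$ violates the Lipschitz assumption of [13], but it satisfies Lemma 3.1(a), and $q=T\mathbf x$ is linear.

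Suppose that a multiplier exists and that the sum $x\mapsto\sum_jf_j(x)$ is strongly convex. The individual costs need only be convex. Connectivity gives $\|x_j-x_1\|\le C\|T\mathbf x\|$. Since the gradients are locally Lipschitz, near the solution we have

$$D_f(\mathbf x)\ge c\|x_1-x^*\|^2-C\|\tilde{\mathbf x}\|\|T\mathbf x\|.$$

It follows that $\|\tilde{\mathbf x}\|^2\le C(Q+\|\tilde{\mathbf x}\|\sqrt Q)$, which yields Assumption 2. Theorem 4.5 therefore applies, even if several agents hold the same constraint. Each agent can compute its own margins and its own copy of $\tau$, so (4.11) needs communication between neighbors only.

## 6. CONCLUSIONS

The mirror-ascent dynamics of [13] converges exponentially exactly when a strictly complementary multiplier exists, and otherwise its sharp rate is $1/t$. Used as a pilot that sets constraint margins, it yields an equally smooth dynamics whose output converges exponentially in both cases. The result needs only the existence of a multiplier, local quadratic growth, and an error bound that holds automatically for smooth or piecewise linear-quadratic regularizers.

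The price is a state of about twice the dimension. The prefactor in (4.12) depends on the initial state, and so may the exponent when the multiplier is not unique. Problems with several primal solutions are not covered.
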